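# CONTINUITY PROPERTIES OF BLOCK-STRUCTURED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer showed that the optimal value of a linear program is continuous under changes of the right-hand side and objective that keep it finite. This theorem is extended to programs in which each block of variables lies in an arbitrary closed convex cone or compact convex set. The matrix columns belonging to each block may be confined to any prescribed subspace. For almost every matrix with this structure, the optimal value is Hölder continuous at every right-hand side and objective at which it is finite, relative to perturbations of all the data that preserve the structure and finiteness. No strict feasibility or boundedness of solutions is assumed, and the exponent depends only on the dimensions. Meyer's theorem, for every matrix, is recovered by taking the blocks to be half-lines. Corresponding results are obtained for feasible sets and, for almost every matrix and objective, for optimal solution sets.

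## 1. Introduction

Continuity of the optimal value is needed in sensitivity analysis and in convergence proofs for decomposition and approximation methods. In these applications the data often lie on the boundary of the region where the problem is feasible or bounded. For linear programs this causes no difficulty. Theorem 1 of Meyer [10], credited there to Dragomirescu and Bergthaller, states that the value of $\min\{cx \mid Ax=b,\ x\ge 0\}$ is continuous in $(b,c)$ on the whole set where it is finite. The statement can fail if the orthant is replaced by another cone, or if $A$ is perturbed. We show that it survives both changes for almost every matrix in each of the following classes.

The programs to be considered have the form

$$
\mathrm P(A,b,c)\qquad
\begin{array}{l}
\underset{x}{\text{minimize}}\quad cx\\
\text{subject to: } A_1x_1+\dots+A_rx_r=b,\quad x_i\in K_i\quad(i=1,\dots,r).
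\end{array}
$$

Here $b\in\mathbb R^m$, $x_i\in\mathbb R^{n_i}$, $n=\sum n_i$, and $A=[A_1,\dots,A_r]$. Throughout the paper, **each $K_i$ is either a closed convex cone or a nonempty compact convex set**, and $K=\prod K_i$. Juxtaposition denotes the inner product, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the operator norm, and $B$ the closed unit ball. The dual of a cone $C$ is $C^+\equiv\{s\mid sx\ge0 \text{ for all } x\in C\}$.

The structure of the matrix is described by fixed subspaces $V_1,\dots,V_r$ of $\mathbb R^m$, on which no assumption is made. Let

$$\mathcal A\equiv\{A\mid \text{the columns of } A_i \text{ lie in } V_i \text{ for each } i\}.$$

For example, coordinate subspaces prescribe the constraints in which each block may appear. "Almost every" refers to Lebesgue measure on the linear space $\mathcal A$, which is usually itself a null set among all $m\times n$ matrices.

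For data $\pi=(A,b,c)$, the feasible set is denoted by $F(A,b)$, the infimum by $\omega(\pi)$, and the optimal solution set by $\Omega(\pi)$. Unperturbed data carry an asterisk. The admissible data are

$$\Psi\equiv\{(A,b,c)\mid A\in\mathcal A,\ \omega(A,b,c)\text{ is finite}\}.$$

Section 2 establishes the main result, the Hölder continuity of $\omega$ relative to $\Psi$ for almost every $A^*\in\mathcal A$, and compares it with earlier work. Section 3 treats feasible sets and optimal solution sets. Section 4 gives examples that limit further extensions, and Section 5 summarizes the results. The geometric lemma on which the results depend is proved in the Appendix.

## 2. Continuity with respect to joint perturbations of the data

In the following theorem the exceptional set of matrices does not depend on $(b^*,c^*)$.

**Theorem 1:** There is an $\alpha\in(0,1]$, depending only on $m$ and $n$, such that almost every $A^*\in\mathcal A$ has the following property. For each $R>0$ there are $H,\varepsilon_0>0$ such that

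$$|\omega(\pi)-\omega(\pi^*)|\le H\,|\pi-\pi^*|^{\alpha}$$

whenever $\pi^*=(A^*,b^*,c^*)$ and $\pi$ belong to $\Psi$, $|b^*|,|c^*|\le R$, and $|\pi-\pi^*|\le\varepsilon_0$. In particular, $\omega$ is continuous relative to $\Psi$ at every point $(A^*,b^*,c^*)$ of $\Psi$.

The proof uses two lemmas. The letter $H$ will denote constants that may change from line to line.

Let $C=C_1\times\dots\times C_k$ be a product of nonempty compact convex sets $C_i\subset\mathbb R^{d_i}$, and let $L$ be a subspace of $\prod\mathbb R^{d_i}$. A subscript $J$ selects the blocks with indices in $J$. Put

$$L^J\equiv\{v_J\mid (v_J,0)\in L\}.$$

For a point $x$ of a compact set, let $\operatorname{ex}(s,x)$ be the excess of $sx$ over the minimum of $s$ on that set. We call $(L,C)$ **$\beta$-rigid** if there is an $H$ such that, for every nonempty $J$, every unit vector $s\in(L^J)^\perp$, all $x,x'\in C_J$ and all $\delta\ge0$,

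$$\max\{\operatorname{dist}(x-x',L^J),\ \operatorname{ex}(s,x),\ \operatorname{ex}(s,x')\}\le\delta
\ \Longrightarrow\ \min_{i\in J}|x_i-x_i'|\le H\delta^\beta. \tag{1}$$

Thus two approximate solutions of a nearly infeasible subsystem must nearly agree in at least one block.

**Lemma 1:** For each $D$ there is a $\beta\in(0,1]$ with the following property. If $\sum d_i\le D$, then for any $L$ and $C$ the pair $(L,\prod Q_iC_i)$ is $\beta$-rigid for almost every choice of orthogonal matrices $Q_1,\dots,Q_k$.

**Proof:** See Appendix. ▲

**Lemma 2:** Let $(L,C)$ be $\beta$-rigid, with $0<\beta\le1$. There is an $H$ with the following property. Suppose that $x,x'\in C$, that $h$ is block diagonal, and that $\|h-I\|$ and $\operatorname{dist}(x-x',L)$ are at most $\varepsilon\le1$. Then some $x''\in hC$ satisfies

$$x''-hx'\in L,\qquad |x''-x|\le H\varepsilon^{(\beta/2)^k}.$$

**Proof:** We use induction on $k$, the case of no blocks being trivial. We may take $x''=x$ if $\varepsilon=0$, and $x''=hx'$ if $\varepsilon$ exceeds a fixed positive number. Assume therefore that $\varepsilon$ is positive and small. Let $\Pi$ be the orthogonal projection onto $L^\perp$.

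Suppose first that $\operatorname{ex}(s,x)\ge\sqrt\varepsilon$ for every unit $s\in L^\perp$. On these vectors the support function of $\Pi h(C-x)$ is at least $\sqrt\varepsilon-\varepsilon\operatorname{diam}C\ge\sqrt\varepsilon/2$. Hence this compact convex set contains the ball of radius $\sqrt\varepsilon/2$ in $L^\perp$. Since $|\Pi h(x'-x)|\le H\varepsilon$, there are $w\in C$ and $0\le t\le H\sqrt\varepsilon\le1$ with

$$\Pi h(x'-x)=t\,\Pi h(w-x).$$

The point $x''=h(x+t(w-x))$ has the required properties.

Otherwise, some unit $s\in L^\perp$ has $\operatorname{ex}(s,x)<\sqrt\varepsilon$, and then $\operatorname{ex}(s,x')\le2\sqrt\varepsilon$. By (1), $|x_i-x_i'|\le H\varepsilon^{\beta/2}$ for some $i$. Let $J$ consist of the other indices. The linear map $v_J\mapsto\Pi(v_J,0)$ has kernel $L^J$, so

$$\operatorname{dist}(x_J-x_J',L^J)\le H\varepsilon^{\beta/2}.$$

The pair $(L^J,C_J)$ is also $\beta$-rigid. The induction hypothesis, with $H\varepsilon^{\beta/2}$ in place of $\varepsilon$, supplies $x_J''$. Complete it by $x_i''=h_ix_i'$. ▲

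**Proof of Theorem 1:**

*Step 1: a change of variables.* We transfer the variation of the matrix to the sets. Let $k_i=\dim V_i$, and write $A_i=U_iG_i$, where the columns of $U_i$ are a fixed basis of $V_i$. Put $d_i=n_i+k_i$. Let $g_i$ be an invertible $d_i\times d_i$ matrix whose upper left $k_i\times n_i$ corner is $G_i$, and define

$$E_i=[U_i,0]\in\mathbb R^{m\times d_i},\qquad \hat K_i=K_i\times\{0\},\qquad C_i=g_i\hat K_i.$$

In the variables $z_i=g_i(x_i,0)$, the constraints become $Ez=b$, $z\in C=\prod C_i$. The matrix $E=[E_1,\dots,E_r]$ is fixed, and the objective has blocks $(c_i,0)g_i^{-1}$.

For a positive integer $t$, call $g_i(\hat K_i\cap tB)$ a truncation of $C_i$ if it is nonempty. When $K_i$ is a cone, call $g_i^{-T}(\hat K_i^+\cap tB)$ a truncation of $C_i^+$. Take $\beta$ from Lemma 1 with $D=n(m+1)$, and put $\alpha=(\beta/2)^n$.

Call $g=\operatorname{diag}(g_i)$ *good* if, for every set $J$ of indices of cones, with complement $S$, and for every $t$, the following pairs are $\beta$-rigid:

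- (a) $\ker E_J$ and the truncation of $C_J$;
- (b) $\{v_S\mid E_Sv_S\in\operatorname{range}E_J\}$ and the truncation of $C_S$;
- (c) the row space of $E_J$ and the truncation of $C_J^+$.

None of these subspaces depends on $g$. For fixed $H$, (1) is a closed condition on the invertible matrix $g$, so the good matrices form a Borel set. Replacing $g_i$ by $Q_ig_i$, with $Q_i$ orthogonal, preserves Lebesgue measure and applies $Q_i$ to the truncations. Lemma 1 and Fubini's theorem therefore show that almost every $g$ is good. Consequently almost every $A^*\in\mathcal A$ arises from a good $g^*$.

Fix such a $g^*$, and let $C$ be the corresponding product. Put $\varepsilon=|\pi-\pi^*|$. Replacing the corners $G_i^*$ by $G_i$ changes $C$ into $hC$, where $h$ is block diagonal and $\|h-I\|\le H\varepsilon$. The transformed objectives, which we again call $c$ and $c^*$, differ by at most $H\varepsilon$.

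*Step 2: a formula for the optimal value.* Write $\operatorname{rec}$ for the recession cone, and let

$$N=\{z\in\operatorname{rec}C\mid Ez=0\}.$$

Let $J$ be the set of $i$ such that $z_i\ne0$ for some $z\in N$. These are indices of cones. Let $S$ be the complement of $J$, and put $W=\operatorname{range}E_J$. We claim that

$$y\in W,\ \ yE_J\in C_J^+\ \Longrightarrow\ y=0, \tag{2}$$

$$z_S\in\operatorname{rec}C_S,\ \ E_Sz_S\in W\ \Longrightarrow\ z_S=0. \tag{3}$$

A convex set covered by finitely many subspaces lies in one of them. Hence some $z\in N$ has $z_i\neq0$ for every $i\in J$. If $y\ne0$ violated (2), then $yE_J$ would be a nonzero vector orthogonal to $\ker E_J$ and minimized over $C_J$ at both $z_J$ and $0$. This contradicts (1) for the pair (a), with $\delta=0$ and $t$ large. Thus (2) holds, and separation gives $E_JC_J=W$. Any $z_S$ as in (3) therefore extends to an element of $N$, and so vanishes by the definition of $J$.

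Now define

$$X=\{z_S\in h_SC_S\mid b-E_Sz_S\in W\},\qquad
Y=\{y\in W\mid c_J-yE_J\in h_J^{-T}C_J^+\}.$$

For small $\varepsilon$ and $|b^*|,|c^*|\le R$, these closed sets lie in a fixed ball. Otherwise, normalizing an unbounded sequence with $\varepsilon\to0$ would contradict (3) or (2).

Choose finitely many points of $C_J$ whose images under $E_J$ have a convex hull containing $W\cap2B$. Their perturbed images remain in $W$. Hence, for small $\varepsilon$,

$$W\cap B\subset E_J(h_JC_J\cap HB). \tag{4}$$

The function $w\mapsto\inf\{c_Jz_J\mid z_J\in h_JC_J,\ E_Jz_J=w\}$ is convex and positively homogeneous, and by (4) it is less than $+\infty$ on all of $W$. It is therefore either identically $-\infty$ on $W$, or finite and equal to the maximum of its linear minorants. These minorants are exactly the elements of $Y$. It follows that $\omega(\pi)$ is finite if and only if $X$ and $Y$ are nonempty, and that in this case

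$$\omega(\pi)=\min_{z_S\in X}\ \max_{y\in Y}\ \big[\,c_Sz_S+y(b-E_Sz_S)\,\big]. \tag{5}$$

(If $J$ or $S$ is empty, the corresponding space is $\{0\}$.)

*Step 3: the estimate.* Let $X^*$ and $Y^*$ be the unperturbed sets. Take any $z\in X^*$ and any $h_Sz'\in X$. Both $z$ and $z'$ lie in a fixed truncation of $C_S$, and $z-z'$ is within $H\varepsilon$ of the subspace in (b). Lemma 2 gives a point of $X$ within $H\varepsilon^\alpha$ of $z$. Applied with $h=I$ and the two points interchanged, it gives a point of $X^*$ within $H\varepsilon^\alpha$ of $z'$, and hence of $h_Sz'$. The Hausdorff distance between $X$ and $X^*$ is thus at most $H\varepsilon^\alpha$.

The same argument applies to the slack vectors $c_J-yE_J$, with the pair (c) and the matrix $h_J^{-T}$. Since $y\mapsto yE_J$ is injective on $W$, the Hausdorff distance between $Y$ and $Y^*$ is also at most $H\varepsilon^\alpha$. The bracket in (5) is Lipschitz in $(z_S,y,b,c_S)$ on bounded sets, and the theorem follows. ▲

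**Corollary 1:** Let $A^0=[A_1^0,\dots,A_r^0]$ be any matrix, and let $V_i=\operatorname{range}A_i^0$. The conclusion of Theorem 1 holds for $A^*=A^0G$ for almost every block diagonal matrix $G$ with blocks of sizes $n_1,\dots,n_r$.

**Proof:** The map $G\mapsto A^0G$ is a linear surjection onto $\mathcal A$, so inverse images of null sets are null. ▲

If every $K_i$ is the half-line $\mathbb R_+$, we may choose $G$ diagonal and positive, and it merely rescales the variables. Corollary 1 thus contains Meyer's Theorem 1 for *every* matrix. The same rescaling, together with Fubini's theorem, shows that any fixed collection of linear programming columns may be combined with almost any coefficients for the other blocks. In particular, slack variables and free variables are allowed.

For linear programs with a fixed matrix, Lipschitz estimates are known; see Gisbert, Cánovas, Parra and Toledo [6]. When the matrix also varies, Martin [9] and Robinson [12] obtain stability from bounded primal and dual solution sets, and Wets [15] reviews further sufficient conditions. For general cones, continuity is usually derived from strict feasibility, as in Luan, Kim and Yen [8]. The genericity results of Pataki and Tunçel [11] and of Dür, Jargalsaikhan and Still [3] allow exceptional right-hand sides and objectives. Theorem 1 includes those boundary data.

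Rigidity takes the place of Meyer's Theorem 14, by which a linear program with a Haar matrix has only one feasible point when $b$ is on the boundary. For one compact block with $V_1=\mathbb R^m$, the analogous uniqueness for almost every matrix is classical. It goes back to Ewald, Larman and Rogers [4] and to Zalgaller, and it yields continuity, without a rate, in that case. There is a related theorem on the relative position of two convex bodies; see [13, Section 2.3]. For general $V_i$, uniqueness can fail for every matrix in $\mathcal A$, which is why Lemma 2 removes one block at a time.

## 3. Continuity of the feasible set and the optimal solution set

As in [10], a set-valued mapping is called continuous if it is both lower semi-continuous and closed.

**Theorem 2:** For almost every $A^*\in\mathcal A$, the set $A^*K$ is closed, and for each $R$ there are $H,\varepsilon_0>0$ with the following property. Let $x^*\in F(A^*,b^*)$ and $|x^*|\le R$. If $A\in\mathcal A$, $F(A,b)\neq\emptyset$, and $\varepsilon=|(A,b)-(A^*,b^*)|\le\varepsilon_0$, then

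$$\operatorname{dist}(x^*,F(A,b))\le H\varepsilon^\alpha.$$

**Proof:** We retain the notation of the preceding proof, with objective $0$. We have $A^*K=E_SC_S+W$. By (3), if a sequence in $C_S$ has images that are bounded modulo $W$, then it is bounded. Hence $A^*K$ is closed.

Let $z$ correspond to $x^*$. Since $X\ne\emptyset$, Step 3 gives $z_S''\in X$ within $H\varepsilon^\alpha$ of $z_S$. The residual $b-E_Sz_S''-E_Jh_Jz_J$ lies in $W$ and has norm at most $H\varepsilon^\alpha$. By (4), it equals $E_Jw$ for some $w\in h_JC_J$ with $|w|\le H\varepsilon^\alpha$. The point $(z_S'',h_Jz_J+w)$ is feasible. Returning to the original variables gives the estimate. ▲

**Corollary 2:** For almost every $A^*\in\mathcal A$, and for every $(b,c)$ with finite optimal value, there is no duality gap:

$$\omega(A^*,b,c)=\sup_y\Big[yb+\inf_{x\in K}(c-yA^*)x\Big].$$

**Proof:** By (5), the convex function $\omega(A^*,\cdot,c)$ is finite on $A^*K$. It is continuous on this closed set and equals $+\infty$ elsewhere. It therefore equals its biconjugate, which is the right-hand side. ▲

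For unstructured matrices, the generic stability of closedness of the image of a cone was studied by Borwein and Moors [1].

To treat optimal solutions, we regard the objective as an additional row. Fix subspaces $\tilde V_i\subset\mathbb R^{m+1}$. Let $\tilde{\mathcal A}$ be the space of pairs $(A,c)$ such that the columns of $\binom{A_i}{c_i}$ lie in $\tilde V_i$ for each $i$.

**Theorem 3:** For almost every $(A^*,c^*)\in\tilde{\mathcal A}$, and for every $b^*$ such that $\omega(A^*,b^*,c^*)$ is finite, an optimal solution exists. Moreover, $\Omega$ is continuous at $(A^*,b^*,c^*)$ relative to the data with $(A,c)\in\tilde{\mathcal A}$ and $\Omega(A,b,c)\neq\emptyset$.

**Proof:** Let $V_i$ be the projection of $\tilde V_i$ onto the first $m$ coordinates. Then $(A,c)\mapsto A$ maps $\tilde{\mathcal A}$ linearly onto $\mathcal A$. For almost every $(A^*,c^*)$, Theorem 1 therefore applies to $A^*$, and Theorem 2 applies to $\binom{A^*}{c^*}$.

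Closedness of $\binom{A^*}{c^*}K$ gives attainment. The set $\Omega(\pi)$ is the feasible set for the matrix $\binom Ac$ and the right-hand side $(b,\omega(\pi))$. This right-hand side is continuous at $\pi^*$ by Theorem 1. Hence $\Omega$ is closed at $\pi^*$, and Theorem 2 gives lower semi-continuity. ▲

The device of adjoining the objective comes from the proof of Meyer's Theorem 4. That theorem is recovered by taking half-lines for the $K_i$ and lines for the $\tilde V_i$.

## 4. Limits on the structure and the exponent

The first example shows that exceptional matrices do occur.

**Example 1:** Let $r=1$ and

$$K=\{x\in\mathbb R^3\mid x_1x_3\ge x_2^2,\ x_1\ge0,\ x_3\ge0\}.$$

Take $A=(a,0,0)$ and $b=a\ne0$. For $c=(0,2t,t^2)$ the optimal value is $-1$ if $t\neq0$, and $0$ if $t=0$. This holds for every $a\ne0$, so Theorem 1 cannot be extended to arbitrary zero patterns within a block.

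The same calculation applies to the set $\{(x_2,x_3)\mid x_3\ge x_2^2\}$ with $V_1=\{0\}$. Thus the $K_i$ cannot be arbitrary closed convex sets. ▲

Nor can the perturbations be allowed to leave $\mathcal A$. This is shown by Meyer's Example 2, $\min\{x\mid tx=t,\ x\ge0\}$, with $V_1=\{0\}$.

The next example shows that the exponent must deteriorate with the dimensions. It uses the repeated square roots familiar from Sturm's work [14] on semidefinite systems.

**Example 2:** Let $r=m$, and let each $K_i$ be the unit disc in $\mathbb R^2$. Consider the constraints

$$a_1x_1=b_1,\qquad a_{i-1}'x_{i-1}+a_ix_i=b_i\quad(i=2,\dots,m).$$

These form a class $\mathcal A$ defined by coordinate subspaces. For almost every matrix in this class, $a_m\neq0$, and $a_i,a_i'$ are independent for $i<m$. Choose $a_m'$ independent of $a_m$, and minimize $a_m'x_m$.

Put $x_i^*=-a_i/|a_i|$ and $b^*=Ax^*$. Reading the constraints in order shows that $x^*$ is the only feasible point.

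For small $\eta>0$, the chord $a_i(x_i-x_i^*)=\eta$ of the disc has an endpoint at which $-a_i'(x_i-x_i^*)$ is positive and of order $\sqrt\eta$. Increase $b_1^*$ by $\varepsilon$, and choose these endpoints successively. The objective falls by at least a constant times $\varepsilon^{2^{-m}}$. Hence $\alpha\le2^{-m}$ when $n=2m$. ▲

## 5. Summary

Table 1 lists some choices of structure. In each case the optimal value is continuous at all $(b^*,c^*)$ with finite value, relative to perturbations that preserve the structure and finiteness.

| Sets $K_i$ | Subspaces $V_i$ | Matrices covered |
|---|---|---|
| half-lines | spans of the given columns | every matrix (Meyer's Theorem 1) |
| closed convex cones or compact convex sets | ranges of the blocks of any $A^0$ | $A^0G$, for almost every block diagonal $G$ |
| the same | coordinate subspaces | almost every matrix with a given block sparsity pattern |
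| the same | $\mathbb R^m$ | almost every matrix |

Table 1. Special cases of Theorem 1

The exponent supplied by the proof is much smaller than the upper bound in Example 2. The best exponent is not determined here.

## References

1. J. M. Borwein and W. B. Moors: "Stability of closedness of convex cones under linear mappings", J. Convex Anal. 16, 2009, 699-705.
2. L. van den Dries: *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
3. M. Dür, B. Jargalsaikhan, and G. Still: "Genericity results in linear conic programming—a tour d'horizon", Math. Oper. Res. 42, 2017, 77-94.
4. G. Ewald, D. G. Larman, and C. A. Rogers: "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space", Mathematika 17, 1970, 1-20.
5. J. H. G. Fu, D. Pokorný, and J. Rataj: "Kinematic formulas for sets defined by differences of convex functions", Adv. Math. 311, 2017, 796-832.
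6. M. J. Gisbert, M. J. Cánovas, J. Parra, and F. J. Toledo: "Lipschitz modulus of the optimal value in linear programming", JOTA 182, 2019, 133-152.
7. K. Kurdyka and S. Spodzieja: "Separation of real algebraic sets and the Łojasiewicz exponent", Proc. Amer. Math. Soc. 142, 2014, 3089-3102.
8. N. N. Luan, D. S. Kim, and N. D. Yen: "Two optimal value functions in parametric conic linear programming", arXiv:2012.09330, 2020.
9. D. H. Martin: "On the continuity of the maximum in parametric linear programming", JOTA 17, 1975, 205-210.
10. R. R. Meyer: "Continuity properties of linear programs", Computer Sciences Technical Report 373, University of Wisconsin-Madison, 1979.
11. G. Pataki and L. Tunçel: "On the generic properties of convex optimization problems in conic form", Math. Prog. 89, 2001, 449-457.
12. S. M. Robinson: "A characterization of stability in linear programming", Opns. Res. 25, 1977, 435-447.
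13. R. Schneider: *Convex Bodies: The Brunn-Minkowski Theory*, second edition, Cambridge University Press, 2014.
14. J. F. Sturm: "Error bounds for linear matrix inequalities", SIAM J. Optim. 10, 2000, 1228-1248.
15. R. J.-B. Wets: "On the continuity of the value of a linear program and of related polyhedral-valued multifunctions", Math. Prog. Study 24, 1985, 14-29.
16. Y. Yomdin and G. Comte: *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.

## Appendix

The proof of Lemma 1 compares two sets of pairs, each pair consisting of a normal and a direction. Lemma 3 bounds the pairs permitted by a convex set, and Lemma 4 bounds those permitted by the linear constraints.

Three standard facts about semialgebraic sets will be used.

- **(F1)** If all fibers of a semialgebraic surjection $Z\to Z'$ have dimension at least $j$, then $\dim Z\ge\dim Z'+j$. If all have dimension at most $j$, then $\dim Z\le\dim Z'+j$ [2, Chapter 4].
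- **(F2)** A bounded semialgebraic set of dimension $j$ has an $\varepsilon$-net of at most $H\varepsilon^{-j}$ points for $0<\varepsilon\le1$ [16, Chapter 5].
- **(F3)** Let $P$ be a polynomial map of degree at most two, in at most $q$ variables, with a nonempty zero set. On each bounded set, $\operatorname{dist}(w,P^{-1}(0))\le H|P(w)|^\gamma$, where $\gamma\in(0,1]$ depends only on $q$ [7].

The covering argument in the next lemma is adapted from that of Ewald, Larman and Rogers [4] for Macbeath regions. The idea of bounding normals and directions together is due to Fu, Pokorný and Rataj [5], who treat segments contained in the boundary. We need an estimate for segments near the boundary.

**Lemma 3:** Let $C\subset\mathbb R^d$ be nonempty, compact and convex, with $d\ge2$, and let $\varepsilon,\ell\in(0,1]$. Let $\Lambda(\varepsilon,\ell)$ be the set of pairs of unit vectors $\big(\sigma,(x-x')/|x-x'|\big)$ for which

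$$x,x'\in C,\qquad |x-x'|\ge\ell,\qquad \operatorname{ex}(\sigma,x)\le\varepsilon^2,\qquad \operatorname{ex}(\sigma,x')\le\varepsilon^2.$$

A uniformly distributed orthonormal pair lies within $\varepsilon$ of $\Lambda(\varepsilon,\ell)$ with probability at most $H(\varepsilon/\ell)^{d-1}$, where $H$ depends only on $C$.

**Proof:** The function $f(p)=\frac12\operatorname{dist}(p,C)^2$ is convex. Its gradient is $p-\bar p$, where $\bar p$ is the nearest point of $C$, and this gradient is 1-Lipschitz. Define

$$\Delta(p,a)=f(p+a)+f(p-a)-2f(p),\qquad M(p)=\{a\in B\mid \Delta(p,a)\le\varepsilon^2\}.$$

The set $M(p)$ is convex and symmetric. It contains $\varepsilon B$, since $\Delta(p,a)\le|a|^2$.

We first compare nearby sets $M(p)$. Let $q=p+a/2$ with $a\in M(p)$, and put

$$\phi(w)=f(p+w)-f(p)-\nabla f(p)w\ge0.$$

Then $\phi(a)+\phi(-a)\le\varepsilon^2$. Convexity gives, for every $w$,

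$$\Delta(q,w/2)\le\phi(a)+\tfrac12\Delta(p,w),$$

$$\Delta(p,w/2)\le\tfrac12\Delta(q,w)+\phi(a/2)+\phi(-a/2).$$

Hence $M(p)\subset4M(q)$ and $M(q)\subset2M(p)$. The standard inequality for a convex function with 1-Lipschitz gradient also gives

$$|\nabla f(q)-\nabla f(p)|^2\le2\phi(a/2)\le\varepsilon^2.$$

Consequently, if $p+\frac12M(p)$ meets $p'+\frac12M(p')$, then

$$M(p)\subset8M(p'),\qquad |\nabla f(p)-\nabla f(p')|\le2\varepsilon. \tag{6}$$

Choose a maximal family of points $p_j\in C+B$ such that the sets $p_j+\frac12M(p_j)$ are disjoint. These sets lie in $C+2B$. The family is therefore finite, and $\sum_j\operatorname{vol}M(p_j)\le H$. By maximality, every $p\in C+B$ satisfies (6) with $p'=p_j$ for some $j$.

Now let $(\sigma,u)\in\Lambda(\varepsilon,\ell)$, and let $z$ be the midpoint of the corresponding points $x,x'$. For $t\in[\frac12,1]$ and $\tau\in[\ell/4,\ell/2]$, put $p=z-t\sigma$. Since $\operatorname{dist}(p,C)\ge t-\varepsilon^2$ and $z\pm\tau u\in C$, we have

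$$2f(p)\ge t^2-2\varepsilon^2,\qquad 2f(p\pm\tau u)\le t^2.$$

Thus $\Delta(p,\tau u)\le2\varepsilon^2$, and so $\tau u\in2M(p)$. Moreover,

$$|\nabla f(p)+t\sigma|^2=|z-\bar p|^2\le|z-p|^2-|p-\bar p|^2\le2\varepsilon^2.$$

Suppose that the orthonormal pair $(\sigma_0,u_0)$ is within $\varepsilon$ of $(\sigma,u)$, and that $|\theta|\le\varepsilon$. By (6),

$$(t\sigma_0,\ \tau u_0+\theta\sigma_0)\in\bigcup_j\big(-\nabla f(p_j)+5\varepsilon B\big)\times18M(p_j).$$

The union has volume at most $H\varepsilon^d$ in $\mathbb R^{2d}$.

Let $\rho$ be the probability to be estimated. Use polar coordinates for the first vector on the left, and for the component of the second vector orthogonal to it. The points on the left then fill a set of volume $\kappa_d\,\rho\,\ell^{d-1}\varepsilon$, where $\kappa_d>0$ depends only on $d$. Comparing the two volumes proves the lemma. ▲

For a subspace $L$ of $\prod_{i=1}^k\mathbb R^{d_i}$, define

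$$Z_0(L)=\{(s,v)\in L^\perp\times L\mid s_iv_i=0\text{ for all }i\}.$$

Let $Z(L)$ be the subset on which all $s_i$ and $v_i$ are nonzero. For any pair with nonzero blocks, put

$$\nu(s,v)=\big(s_i/|s_i|,\ v_i/|v_i|\big)_{i=1}^k.$$

The equations $s_iv_i=0$ may be highly dependent. The next lemma shows that each dependence is offset by a rescaling of $s$ that leaves $\nu$ unchanged. This is why no assumption on $L$, and hence none on the $V_i$, is needed.

**Lemma 4:** If $Z(L)\neq\emptyset$, then $\dim\nu(Z(L))\le\sum d_i-k-1$.

**Proof:** For $s\in L^\perp$ with nonzero blocks, let

$$T(s)=\{t\in\mathbb R^k\mid (t_1s_1,\dots,t_ks_k)\in L^\perp\}.$$

This subspace contains $(1,\dots,1)$. Let $Z_j$ be the semialgebraic subset of $Z(L)$ on which $\dim T(s)=j$.

The image of $L$ under $v\mapsto(s_1v_1,\dots,s_kv_k)$ is $T(s)^\perp$. When $\dim T(s)=j$, the kernel of this map therefore has dimension $\dim L-k+j$. By (F1),

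$$\dim Z_j\le\dim L^\perp+\dim L-k+j=\sum d_i-k+j.$$

Let $(s,v)\in Z_j$, let $t\in T(s)$ have positive entries, and let $\mu>0$. Put $s'=(t_is_i)_i$. The space $T(s')$ is obtained from $T(s)$ by dividing coordinates by $t$, so $(s',\mu v)\in Z_j$. These points form a set of dimension $j+1$ on which $\nu$ is constant. By (F1), $\dim\nu(Z_j)\le\sum d_i-k-1$ for each $j$. ▲

**Proof of Lemma 1:** Take $\gamma$ from (F3) with $q=2D$, and put

$$\kappa=(2D+1)/\gamma,\qquad \beta=\kappa^{-D}.$$

There are finitely many sets $J$, and each has total dimension at most $D$. It is therefore enough to prove (1) when $J$ contains all $k$ indices.

Let the $Q_i$ be independent and uniformly distributed. Call $Q=(Q_i)$ *bad for $\delta$* if there are a unit $s\in L^\perp$ and $x,x'\in\prod Q_iC_i$ that satisfy the hypothesis of (1), while every block of $v=x-x'$ has norm at least $\delta^\beta$. We show that, for small $\delta$, the bad $Q$ lie in a set of probability at most $H\delta^\beta$. The constants may depend on $L$ and $C$, but not on $Q$ or $\delta$.

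*Separating the scales.* Suppose that $Q$ is bad. Put $\lambda_j=\delta^{\beta\kappa^j}$ for $0\le j\le k$. For small $\delta$, at least one of the numbers $|s_i|$ is at least $\lambda_0$. Hence one of the $k$ intervals $[\lambda_{j+1},\lambda_j)$ contains none of them. For this $j$, put

$$\lambda=\lambda_j,\qquad \varepsilon=\lambda^D,\qquad S=\{i\mid |s_i|\ge\lambda\}.$$

Then $S\ne\emptyset$ and $\delta\le\lambda^\kappa$. Also $|s_i|<\lambda^\kappa$ for $i\notin S$, and $|v_i|\ge\lambda$ for all $i$.

*Approximating by an exact pair.* Let $L_S$ be the projection of $L$ onto the blocks in $S$. We have three estimates.

1. Projection gives $\operatorname{dist}(v_S,L_S)\le\delta$.
2. Every unit vector of $L_S$ lifts to a vector of $L$ of bounded norm. Since $s\perp L$, it follows that $\operatorname{dist}(s_S,L_S^\perp)\le H\lambda^\kappa$.
3. The excess on a product is the sum of the nonnegative excesses of its blocks. Each block excess is therefore at most $\delta$, and $|s_iv_i|\le\delta$.

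By (F3), the point $(s_S,v_S)$ is within $H\lambda^{2D+1}$ of $Z_0(L_S)$. All its blocks have norm at least $\lambda$, so for small $\delta$ a nearest point belongs to $Z(L_S)$. In particular, $Z(L_S)\ne\emptyset$ and $d_i\ge2$ for $i\in S$. Normalizing the blocks gives

$$\operatorname{dist}\big(\nu(s_S,v_S),\ \nu(Z(L_S))\big)\le H\lambda^{2D}\le\varepsilon/2. \tag{7}$$

For $i\in S$, the excesses of $x_i$ and $x_i'$ with respect to $s_i/|s_i|$ are at most $\lambda^{\kappa-1}\le\varepsilon^2$. Thus $Q_i^{-1}$ carries the $i$th pair of $\nu(s_S,v_S)$ into the set $\Lambda_i(\varepsilon,\lambda)$ that Lemma 3 associates with $C_i$.

*Estimating the probability.* Fix $j$ and $S$ with $Z(L_S)\neq\emptyset$, and put

$$p=\sum_{i\in S}(d_i-1)\le D-1.$$

By Lemma 4 and (F2), the set $\nu(Z(L_S))$ has an $\varepsilon/2$-net of at most $H\varepsilon^{-(p-1)}$ points. This net does not depend on $Q$, and each of its points is a list of orthonormal pairs.

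If $Q$ is bad with this $j$ and $S$, then by (7) there is a net point whose $i$th pair is carried by $Q_i^{-1}$ to within $\varepsilon$ of $\Lambda_i(\varepsilon,\lambda)$ for every $i\in S$. For a fixed net point, independence and Lemma 3 bound the probability of this event by $H(\varepsilon/\lambda)^p$. The probability for the whole net is therefore at most

$$H\varepsilon^{-(p-1)}(\varepsilon/\lambda)^p=H\lambda^{D-p}\le H\lambda\le H\delta^\beta.$$

Summing over the finitely many choices of $j$ and $S$ gives the asserted bound.

These bounds are summable over $\delta=2^{-1},2^{-2},\dots$. By the Borel-Cantelli lemma, almost every $Q$ is bad for only finitely many such $\delta$. For such a $Q$, rounding $\delta$ up to a power of two proves (1) for all small positive $\delta$. Boundedness of $C$ covers larger $\delta$, and the case $\delta=0$ follows by taking a limit. ▲
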